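# Globally Optimal Proximal Steps for Nonconvex Feature Grouping

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convex grouping regularizers such as OSCAR have a fast proximal step, but they pull distinct groups toward each other. Nonconvex penalties on all pairs of coefficients avoid this bias. Existing solvers for them, however, guarantee only local or stationary solutions, even for the proximal step. In this paper, we study how to solve this step globally. We show that a global minimizer consists, apart from one boundary case, of isolated groups and sparsely populated stretches. Given $d$ features, this yields an exact $O(d^2)$ algorithm for pairwise MCP and SCAD at their customary concavity parameters, and for grouping pursuit at any fixed ratio of threshold to slope. At arbitrary ratios, grouping pursuit reduces to minimum cuts, and takes polynomial time whenever the input range is a bounded multiple of the threshold. For all three penalties and all parameter values, we also give a quadratic-time additive approximation scheme for the problem without a sparsity term. Finally, the proximal step is strongly NP-hard when the concave penalty is part of the input.**

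***Index Terms*— Concave fusion, feature grouping, global optimization, proximal step, sparse modeling.**

## I. Introduction

HIGH-DIMENSIONAL regression models often contain many features that play the same role. Giving these features a common coefficient makes the model smaller and easier to read. When the groups are unknown and the features have no natural order, the usual device is a penalty on every pair of coefficients.

The octagonal shrinkage and clustering algorithm for regression (OSCAR) [1] is a convex penalty of this kind. Zhong and Kwok [2] showed that its proximal step takes only $O(d\log d)$ time. They also observed that OSCAR overpenalizes large differences, and corrected this by refitting in a second stage.

The direct remedy is a penalty that stops growing once two coefficients are far apart. Grouping pursuit [3], its sparse variant [4], and concave pairwise fusion [5] take this route. Zhong and Kwok set it aside because of its computational cost. The objective has $\binom d2$ nonconvex terms and may have many local minima. To our knowledge, no polynomial-time global algorithm has been given for these all-pairs penalties, even with an identity design and default concavity parameters.

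In this paper, we give such algorithms. Let $\lambda$ be the slope of the pairwise penalty at zero, let $\tau$ be the distance at which it becomes flat, and put $\gamma=\tau/\lambda$. Our results for the proximal step are as follows.

1) It is solvable exactly in $O(d^2)$ time for the minimax concave penalty (MCP) with fixed $\gamma<4$, the smoothly clipped absolute deviation (SCAD) penalty with fixed $\gamma<5$, and grouping pursuit with any fixed $\gamma$ (Theorem 1).
2) For grouping pursuit with any $\gamma$, it is solvable exactly in $d^{w+O(1)}$ time when the inputs span less than $w\tau$ (Theorem 2).
3) For any $\gamma$ and a broad class of penalties, objective error $\epsilon\tau^2$ per coordinate is achievable in $O(d^2)$ time for each fixed $\epsilon$ (Theorem 3).
4) Over this whole class, time polynomial in $d$ and $1/\epsilon$ is impossible unless P = NP (Theorem 4).

The first two results also allow an $\ell_1$ or capped-$\ell_1$ sparsity term.

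Section II reviews the penalties and the closest algorithms. Section III develops the solvers, Section IV gives the hardness result, and Section V states what remains open. Proofs are collected in the Appendix. Running times count arithmetic operations on real numbers.

## II. Related Work

### A. OSCAR and Its Proximal Step

Consider minimizing $f(\boldsymbol\beta)+r(\boldsymbol\beta)$, where $\nabla f$ is $L$-Lipschitz. At the current estimate $\hat{\boldsymbol\beta}$, a proximal gradient method solves

$$\min_{\boldsymbol\beta}\ \tfrac12\|\boldsymbol\beta-\mathbf v\|^2+\tfrac1L r(\boldsymbol\beta),\qquad \mathbf v=\hat{\boldsymbol\beta}-\tfrac1L\nabla f(\hat{\boldsymbol\beta}).\tag{1}$$

We consider the sparse regularizer

$$r(\boldsymbol\beta)=\lambda_1\|\boldsymbol\beta\|_1+\sum_{i<j}G_0\big(\big||\beta_i|-|\beta_j|\big|\big)\tag{2}$$

and the signed regularizer

$$r(\boldsymbol\beta)=\sum_{i<j}G_0(|\beta_i-\beta_j|).\tag{3}$$

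Since $\max\{x,y\}=(x+y+|x-y|)/2$, OSCAR is (2) with a linear $G_0$. Sorting then makes the regularizer linear, and (1) is solved by merging adjacent groups [2]. For a nonlinear $G_0$, the pairwise terms remain after sorting.

### B. Nonconvex Grouping Penalties

*Definition 1:* A function $G$ on $[0,\infty)$ is *admissible* if it is continuous, concave and nondecreasing, $G(0)=0$, $\lambda=G'(0+)\in(0,\infty)$, $G$ is constant on $[\tau,\infty)$, and $K(\tau/2)\ge\lambda\tau/8$. Here

$$K(x)=G(\tau)-G(|x|)\ge0.$$

We call $\gamma=\tau/\lambda$ its *shape*.

The three standard choices are admissible.

| Penalty | $G'(x)$ | $K(\tau/2)$ | Nonzero value of $G''$ |
|---|---|---|---|
| Grouping pursuit [3] | $\lambda\,\mathbf 1[x<\tau]$ | $\lambda\tau/2$ | none |
| MCP [6] | $(\lambda-x/\gamma)_+$ | $\lambda\tau/8$ | $-1/\gamma$ |
| SCAD [7], $\gamma>2$ | $\min\{\lambda,(\tau-x)_+/(\gamma-1)\}$ | $\gamma\lambda\tau/(8\gamma-8)$ | $-1/(\gamma-1)$ |

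The customary shapes are $3$ for MCP and $3.7$ for SCAD. The solvers in [3], [4] use difference-of-convex programming, and that in [5] uses the alternating direction method of multipliers. These methods do not guarantee a global minimizer. In the subgroup analysis model of [5], fitting the subject-specific intercepts for given covariate effects is exactly (1) with (3) and $L=1$.

### C. Exact Methods for Other Nonconvex Penalties

The closest result is that of Stokell *et al.* [8]. They apply MCP to the $d-1$ gaps between consecutive sorted coefficients, and solve the resulting chain problem exactly by dynamic programming. Other works restrict the number of distinct values [9], [10], or penalize each sorted magnitude separately [11]. None of these penalties retains interactions between all pairs after sorting.

We borrow four tools: dynamic programming over segments [12], rounding with a common random threshold [13], the minimum-cut encoding of submodular multilabel problems [14], [15], and the reordering of labels to expose submodularity [16].

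## III. Efficient Proximal Step for Nonconvex Grouping

*Proposition 1:* Let $G=G_0/L$. With either (2) or (3), the step (1) reduces to

$$\min_{\mathbf z\ge\mathbf 0}F(\mathbf z)\equiv\frac12\sum_i(z_i-a_i)^2-\sum_{i<j}K(z_i-z_j).\tag{4}$$

For (3), one can take $\mathbf a\ge\mathbf 0$. If $|\beta_i|$ in the first term of (2) is replaced by $\min\{|\beta_i|,\tau_1\}$, the step reduces to $d+1$ instances of (4).

From now on, $G$ is admissible and $a_1\le\dots\le a_d$. The parameters $\lambda,\tau,\gamma$ refer to $G$. Division by $L$ preserves admissibility, multiplies the shape by $L$, and divides the curvature by $L$.

### A. Properties of the Optimal Solution of (4)

*1) Order:* The first property carries over from [2].

*Proposition 2:* Up to relabeling equal $a_i$'s, every minimizer satisfies $(a_1)_+\le z_1\le\dots\le z_d\le(a_d)_+$. If $\mathbf a\ge\mathbf 0$, it also minimizes $F$ over $\mathbb R^d$.

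*2) Gaps:* The next property is the main one. A concentration of coefficients forces an empty interval next to it.

*Proposition 3:* Let $\mathbf z$ be a sorted minimizer with $0<z_{k+1}-z_k<2\tau$. Then at most $16\gamma$ coordinates lie in $[z_k-\tau/2,z_k]$. If $z_{k+1}\ge2\tau$ or $\mathbf a\ge\mathbf 0$, the same holds for $[z_{k+1},z_{k+1}+\tau/2]$.

*Definition 2:* A *group* is a maximal set of equal coordinates. A *run* is a maximal interval of indices whose consecutive values differ by less than $2\tau$. A run is *thin* if every closed interval of length $2\tau$ contains at most $80\gamma$ of its coordinates. We write $b=\lceil80\gamma\rceil$.

*Corollary 1:* Every run of a sorted minimizer is:

a) a single group;
b) thin; or
c) the first run, with at most $b$ coordinates outside its last group.

If $\mathbf a\ge\mathbf 0$, every run is of type a) or b).

Proposition 3 also applies to the full regression problem. A global minimizer of $f+r$ solves its own proximal step, because the quadratic model behind (1) majorizes $f+r$ and is tight at $\hat{\boldsymbol\beta}$. Thus, under (2), any group with more than $16\gamma$ members and magnitude at least $2\tau$ is at distance at least $2\tau$ from all other magnitudes. The pairwise penalty exerts no pull on it, whatever the design matrix.

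*3) Locality:* We call $G$ *sharply curved* if it is quadratic on finitely many pieces and, for some $\kappa>1/4$, each piece has either $G''=0$ or $G''\le-\kappa$. This covers grouping pursuit, MCP with $\gamma<4$, and SCAD with $\gamma<5$.

In Proposition 4 and Theorem 1, implied constants depend only on $\gamma$, $\kappa$ and the number of pieces.

*Proposition 4:* Let $G$ be sharply curved. Given prefix sums of $\mathbf a$, one can compute lists $C_i$ and $C'_j$, each of size $O(1)$ and in $O(1)$ time, such that some sorted minimizer satisfies the following.

a) If $i$ is in a thin run, then $z_i\in C_i$.
b) If $\{1,\dots,j\}$ is a run of type c), then its vector of values is in $C'_j$, with the last group stored once.

### B. Algorithm

For an interval $I$ of indices, let $F_I$ contain the terms of (4) that involve only $I$. Since $K\ge0$, any partition into intervals satisfies

$$F(\mathbf z)\le\sum_I F_I(\mathbf z_I),\tag{5}$$

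with equality if values in different intervals are at least $\tau$ apart. An algorithm can therefore ignore interactions between intervals without enforcing their separation. This leads to a shortest-path problem.

**Algorithm 1** Exact Proximal Step

1. Sort $\mathbf a$, form prefix sums of $a_i$ and $a_i^2$, and compute the lists of Proposition 4.
2. Create nodes $(j,\sigma)$ for $0\le j\le d$. Here $\sigma$ is a possibly empty tuple of candidate values for at most $b$ consecutive indices ending at $j$.
3. *Groups.* For $i<j$, join $(i,\emptyset)$ to $(j,\emptyset)$. This arc gives every index in $I=\{i+1,\dots,j\}$ the value $(\bar a_I)_+$, where $\bar a_I$ is the mean over $I$. Its length is $F_I$.
4. *Thin runs.* For $x\in C_j$, join $(j-1,\sigma)$ to $(j,\sigma')$, where $\sigma'$ keeps the last at most $b$ entries of $(\sigma,x)$. The length is $\frac12(x-a_j)^2-\sum_{y\in\sigma}K(x-y)$. Join each $(j,\sigma)$ with $\sigma\ne\emptyset$ to $(j,\emptyset)$ at zero length.
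5. *First run.* For each vector in $C'_j$, join $(0,\emptyset)$ to $(j,\emptyset)$, with length $F_{\{1,\dots,j\}}$ at that vector.
6. Output the values along a shortest path from $(0,\emptyset)$ to $(d,\emptyset)$.

*Theorem 1:* For a sharply curved $G$, Algorithm 1 returns a global minimizer of (4) in $O(d^2)$ time and $O(d)$ space.

The general construction has large constants. For MCP at its customary shape, it simplifies to a single recurrence.

*Corollary 2:* Let $G$ be MCP with $\gamma\le3$, and let $\mathbf a\ge\mathbf 0$. Then $\min F=D_d$, where $D_0=0$ and $D_j$ is the smaller of

$$\min_{0\le i<j}\left\{D_i+\frac12\sum_{k=i+1}^j(a_k-\bar a_{i+1:j})^2-\frac{\gamma\lambda^2}{2}\binom{j-i}2\right\}$$

and, for $j\ge2$,

$$D_{j-2}+\min_{x\ge0}\left\{\frac{(x-a_j+a_{j-1})^2}{4}-\frac{(\tau-x)_+^2}{2\gamma}\right\}.$$

The first choice sets a group to its mean. The second places two coordinates at distance $x$ around their mean.

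### C. Grouping Pursuit With Arbitrary Shape

In regression, the slope $\lambda$ may be of order $1/d$ while $\tau$ is a fixed fraction of the coefficient range. Then $\gamma$ grows with $d$, and Theorem 1 gives no polynomial bound. A different structure covers this regime.

Cut the real line into windows of length $\tau$. Within a window, the grouping pursuit penalty is convex. Between nonadjacent windows, it is constant. Between adjacent windows, it is concave. After every second window is reflected, all three kinds of terms are submodular.

Call a maximal interval of indices with consecutive gaps below $\tau$ a *chain*.

*Theorem 2:* Let $G(x)=\lambda\min\{x,\tau\}$, and let $w\ge1$ be an integer. Suppose that some sorted minimizer of (4) has only chains of diameter less than $w\tau$. Then a global minimizer can be found in $d^{w+O(1)}$ time, independently of $\lambda$ and $\tau$. The supposition always holds if $(a_d)_+-(a_1)_+<w\tau$.

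### D. Approximation for All Admissible Penalties

The gap property also gives an algorithm that restricts neither the shape nor the range. Here we count an evaluation of $G$ or of the floor function as one operation.

*Theorem 3:* Let $\mathbf a\ge\mathbf 0$ and $0<\epsilon\le1$. One can find $\mathbf z$ with $F(\mathbf z)\le\min F+\epsilon\tau^2d$ in time

$$O(d^2)+d\,(2/\epsilon)^{O(\min\{\gamma+1,\,1/\epsilon\})},$$

where the implied constants are absolute.

For fixed $\epsilon$, the time is quadratic uniformly in $\gamma$. For fixed $\gamma$, it is polynomial in $d$ and $1/\epsilon$. In particular, pairwise MCP and SCAD of any fixed shape can be minimized globally to inverse-polynomial accuracy in polynomial time.

## IV. Limits of Tractability

The exact algorithms use more than concavity. The next result shows that some further restriction is necessary.

*Theorem 4:* Suppose that an admissible piecewise linear $G$ is part of the input. It is NP-hard to minimize (4) within additive error $1/2$, even when $\mathbf a\ge\mathbf 0$ and all input numbers are half-integers of magnitude $d^{O(1)}$.

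Taking $\epsilon=1/(2\tau^2d)$ shows that Theorem 3 cannot be made polynomial in $d$ and $1/\epsilon$ uniformly over admissible penalties, unless P = NP.

## V. Conclusion

In this paper, we showed that the proximal step of nonconvex all-pairs grouping can be solved globally in polynomial time in two regimes. One is fixed shape with sharp curvature, which includes the customary MCP and SCAD settings. The other is grouping pursuit over a bounded number of windows. Both allow a sparsity term. Without that term, an approximation scheme covers all admissible penalties.

The classification is not complete. We have not determined the exact complexity of grouping pursuit when both $\gamma$ and $w$ are unbounded, or of MCP and SCAD beyond the stated curvature threshold. Our global guarantees concern the proximal step, which is the whole problem for an orthonormal design. For a general design, exact proximal steps give a descent method, but need not lead to a global minimizer. We report no experiments.

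## Appendix

### A. Proofs of Propositions 1 and 2

For (2), it is optimal to give $\beta_i$ the sign of $v_i$. Setting $z_i=|\beta_i|$ and $a_i=|v_i|-\lambda_1/L$ gives (4) up to a constant.

A minimizer exists by coercivity. If $a_i<a_j$ and $z_i>z_j$, exchanging the two values lowers the quadratic term and preserves the penalty. Clipping all coordinates to $[(a_1)_+,(a_d)_+]$ increases no pairwise distance, and strictly lowers the quadratic term if it changes anything. When $\mathbf a\ge\mathbf 0$, this clipping argument applies to every vector in $\mathbb R^d$. Proposition 2 follows. Translating $\mathbf v$ to be nonnegative then gives the reduction for (3).

With the capped penalty, the exchange argument still gives a sorted minimizer. Its coordinates below $\tau_1$ form a prefix. For each $k\in\{0,\dots,d\}$, replace $\min\{z_i,\tau_1\}$ by $z_i$ for $i\le k$, and by $\tau_1$ otherwise. Each replacement gives an instance of (4) that majorizes the objective, and one of them is tight at the minimizer. ∎

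### B. Proofs of Proposition 3 and Corollary 1

*Lemma 1:* Let $\mathbf Z$ be a bounded random sorted vector with mean $\mathbf z$. Then

$$\mathbb EF(\mathbf Z)-F(\mathbf z)=\frac12\sum_i\operatorname{Var}Z_i-\sum_{j<i}J_{ji},$$

where $J_{ji}=G(z_i-z_j)-\mathbb EG(Z_i-Z_j)\ge0$.

*Proof:* Expand the squares. Since $Z_i-Z_j\ge0$ for $j<i$, Jensen's inequality gives $J_{ji}\ge0$. ∎

We now prove Proposition 3. Put $p=z_k$, and let $S$ contain the indices with $x_i=z_i-p\in(0,2\tau)$. This set contains $k+1$.

Draw $\theta$ uniformly from $(0,2\tau)$. Set $Z_i=p+2\tau\mathbf 1[x_i>\theta]$ for $i\in S$, and leave the other coordinates unchanged. Then $\mathbf Z$ is sorted and feasible, and its mean is $\mathbf z$. With $u_i=\min\{x_i,2\tau-x_i\}>0$,

$$\tfrac12\operatorname{Var}Z_i=\tfrac12x_i(2\tau-x_i)\le\tau u_i.$$

Fix $j\le k$, and let $\psi(x)=G(p+x-z_j)$ and $K_j=K(p-z_j)$. The function $\psi$ is concave and equals $\psi(0)+K_j$ for $x\ge\tau$. Hence, for $i\in S$,

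$$J_{ji}\ge K_j\left(\min\left\{\frac{x_i}{\tau},1\right\}-\frac{x_i}{2\tau}\right)=\frac{K_ju_i}{2\tau}.$$

Optimality and Lemma 1 now give

$$0\le\sum_{i\in S}u_i\Big(\tau-\frac1{2\tau}\sum_{j\le k}K_j\Big),$$

so $\sum_{j\le k}K_j\le2\tau^2$. Each coordinate in $[p-\tau/2,p]$ contributes at least $\lambda\tau/8$. There are therefore at most $16\gamma$ of them.

The mirror argument rounds the coordinates in $(z_{k+1}-2\tau,z_{k+1})$. It is feasible if $z_{k+1}\ge2\tau$. If $\mathbf a\ge\mathbf 0$, feasibility is not needed, by Proposition 2. ∎

For Corollary 1, take a run with at least two groups. Outside its last group, any closed interval of length $\tau/2$ contains at most $16\gamma$ of its coordinates: apply Proposition 3 at the largest such coordinate in the interval.

If the last group has value at least $2\tau$, or if $\mathbf a\ge\mathbf 0$, that group also has at most $16\gamma$ members. The run is then thin, since $4\cdot16\gamma+16\gamma=80\gamma$. Otherwise all its values lie in $[0,2\tau)$. It is then the first run, and has at most $64\gamma\le b$ coordinates outside its last group. ∎

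### C. Proof of Proposition 4

The *pattern* of a sorted vector records which coordinates are zero. For each pair, it also records whether the distance is zero, a specified breakpoint of $G$, or in a specified open piece. A pair is *curved* if its distance lies in an open piece with $G''<0$.

Choose a sorted minimizer for which the number of distinct positive values plus the number of curved pairs is smallest. Link two positive groups when the pairs between them are curved.

*Lemma 2:* Each connected component has at most $q=\lfloor4\kappa/(4\kappa-1)\rfloor$ groups. Its values solve a positive definite linear system. This system is determined by the sums of $\mathbf a$ over its groups and by the pattern of the pairs that meet the component.

*Proof:* Let the component have $k$ groups, with sizes $m_p$ and values $x_p$. Vary these values and fix all others. For each curved pair, keep its quadratic expression. For every other pair at positive distance, replace $G$ by its supporting line there, using the right derivative as the slope.

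This gives a quadratic $Q$ whose gradient is determined by the stated data. Let $P$ be the polyhedron on which the full vector remains sorted and nonnegative, and each curved pair remains in the closure of its piece. Then $\mathbf x$ is interior to $P$, and $Q\ge F$ on $P$, with equality at $\mathbf x$.

Hence $\nabla Q(\mathbf x)=\mathbf 0$, and the Hessian $\mathbf H$ of $Q$ satisfies

$$0\le\mathbf u^T\mathbf H\mathbf u\le\sum_pm_pu_p^2-\kappa\sum_{\{p,p'\}\text{ linked}}m_pm_{p'}(u_p-u_{p'})^2\tag{6}$$

for all $\mathbf u$. Take a spanning tree and set $u_p=\pm1/m_p$, with opposite signs across each tree edge. The first sum is at most $k$. Each tree edge contributes $(m_p+m_{p'})^2/(m_pm_{p'})\ge4$ to the second. Thus $k\ge4\kappa(k-1)$, which gives $k\le q$.

Suppose now that $\mathbf H\mathbf u=\mathbf 0$ for some $\mathbf u\ne\mathbf 0$. Some curved pair changes its distance along $\mathbf u$, since otherwise $\mathbf u^T\mathbf H\mathbf u>0$. Curved pieces are bounded, so the ray $\mathbf x+t\mathbf u$ reaches the boundary of $P$.

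Along this segment $Q$ is constant, so $F=Q=\min F$. In particular, every supporting line stays tight, and no new pair becomes curved. At the boundary, two groups merge, a group reaches zero, or a curved pair leaves its open piece. Each case contradicts the choice of minimizer. Hence $\mathbf H$ is positive definite. ∎

Let $i$ be in a thin run, with $z_i>0$. Linked groups are less than $\tau$ apart, so the component of $i$ lies in this run and within $qb$ indices of $i$. All pairs that meet it at distance at most $\tau$ lie within $(q+1)b$ indices of $i$. The other pairs contribute zero to the linear system.

Enumerate the $O(1)$ patterns on this window. For each, solve the system for the component of $i$ if it is nonsingular. Let $C_i$ consist of zero and the nonnegative values obtained for $z_i$.

A run $\{1,\dots,j\}$ of type c) has at most $b+1$ groups and $O(1)$ possible patterns. Its components lie inside it. Solving their systems for each pattern, with a prefix sum for the last group, and retaining the nonnegative solutions gives $C'_j$. ∎

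### D. Proofs of Theorem 1 and Corollary 2

Every path defines a feasible $\mathbf z$. Its length is $F(\mathbf z)$ with some nonpositive terms omitted, and so is at least $F(\mathbf z)$.

Conversely, take the minimizer of Proposition 4. By Corollary 1, each of its runs is represented by step 3, 4 or 5. For a single group, $(\bar a_I)_+$ is the best common value. In a thin run, indices at least $b$ apart have values more than $2\tau$ apart, so step 4 omits no nonzero term. Different runs do not interact. Hence some path has length at most $\min F$.

The graph is acyclic and has $O(d)$ nodes and $O(d^2)$ arcs. Each length is computed in $O(1)$ time when needed. This proves Theorem 1. ∎

For Corollary 2, translate $\mathbf a$ so that $a_1>0$. All groups are then positive. For MCP, every pair at a distance in $(0,\tau)$ is curved, with $\kappa=1/\gamma\ge1/3$. By Lemma 2, the right side of (6) is positive for every $\mathbf u\ne\mathbf 0$.

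For two linked groups, the test vector $(1/m,-1/m')$ gives $m+m'<3$. Both groups are therefore singletons. For three singletons on a path, the vector $(1,-2,1)$ would give $6>18\kappa\ge6$, which is false.

Each component is thus one group or two consecutive singletons. Different components are at least $\tau$ apart. The recurrence minimizes $F_I$ for these two kinds of interval, and (5) completes the proof. ∎

### E. Proof of Theorem 2

We first restrict the values to a finite set. Take a positive group $I$ of a sorted minimizer. Replace the pair terms that leave $I$ by supporting lines, as in Lemma 2. Stationarity shows that its value is $\bar a_I+\lambda(n_+-n_-)$. Here $n_+$ and $n_-$ count the coordinates above and below it at distances in $(0,\tau)$.

All values therefore belong to the set $C$ consisting of zero and the nonnegative numbers $\bar a_I+\lambda s$, where $I$ is an interval and $s$ is an integer with $|s|\le d$. Note that $|C|=O(d^3)$.

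Fix an interval $I$ and a value $t\in C$. Also fix a nondecreasing assignment of window numbers $k_i\in\{0,\dots,w-1\}$ to the indices of $I$. There are at most $(d+1)^{w-1}$ assignments. We minimize $F_I$ subject to

$$z_i=t+k_i\tau+y_i\in C,\qquad 0\le y_i<\tau,$$

skipping infeasible assignments. For $i<j$,

$$G(|z_i-z_j|)=\begin{cases}\lambda|y_i-y_j|,&k_j=k_i,\\ \lambda\tau-\lambda(y_i-y_j)_+,&k_j=k_i+1,\\ \lambda\tau,&k_j\ge k_i+2.\end{cases}$$

Substitute $x_i=(-1)^{k_i}y_i$. The first case becomes a convex function of $x_i-x_j$, and the second a concave function of $x_i+x_j$. Thus every pair term $\phi$ satisfies

$$\phi(x',y')-\phi(x',y)-\phi(x,y')+\phi(x,y)\le0\quad(x<x',\ y<y').\tag{7}$$

Let $s_{i\ell}$ indicate that $x_i$ is at least its $\ell$th smallest allowed value. By telescoping, each unary term is affine in these indicators. Each pair term is affine plus a combination of products $s_{i\ell}s_{j\ell'}$, whose coefficients are nonpositive by (7).

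For $c\ge0$, we have $-css'=cs(1-s')-cs$. So the objective is a directed cut function plus an affine function. Arcs of infinite capacity enforce $s_{i1}=1$ and $s_{i,\ell+1}\le s_{i\ell}$. One minimum cut on $O(d^4)$ nodes therefore solves the restricted problem, in strongly polynomial time.

For each $I$, keep the best result over all $t$ and all assignments. Then choose the best partition into intervals by dynamic programming. By (5), its total cost bounds $F$ at the assembled vector from above. The chains of the assumed minimizer form one of the available partitions, with total cost at most $\min F$. The assembled vector is therefore optimal.

The last sentence of the theorem follows from Proposition 2. ∎

### F. Proof of Theorem 3

Let $\mathbf z$ be a sorted minimizer, and let $0<\eta\le1/4$. By Corollary 1, each run is thin or is a *large* group, meaning one of size $m>80\gamma$.

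*1) Displacements:* In a thin run, at most $80\gamma$ pair terms vary near $z_i$, and each is $\lambda$-Lipschitz. Since $\mathbf z$ is an unconstrained minimizer, $|z_i-a_i|\le80\tau$.

In a large group, moving $z_i$ to $a_i$ raises the pair terms by at most $mK(0)\le m\lambda\tau$. Hence $|z_i-a_i|\le\tau\sqrt{2m/\gamma}$.

*2) Batching:* Partition the indices according to $\lfloor a_i/(\eta\tau)\rfloor$. Split each part into consecutive *batches* of size $b$, with at most one smaller batch. In each batch $B$, independently choose a uniform representative and give its value to the whole batch. The resulting vector is sorted.

The expected penalty between two batches is unchanged, and the penalty within a batch cannot increase. The expected increase in the quadratic term for $B$ is

$$\sum_{i\in B}(a_i-\bar a_B)(z_i-\bar z_B)\le\eta\tau|B|\rho_B,$$

where $\rho_B$ is the range of $\mathbf z$ on $B$. Consider three cases.

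1) If $B$ meets only thin runs, then $\rho_B\le161\tau$.
2) If $B$ lies in one large group, then $\rho_B=0$.
3) Otherwise, let $m$ be the size of the largest large group that meets $B$. Then $\rho_B=O(\tau\sqrt{m/\gamma})$. Also $2\le|B|\le b$, which implies $b\le160\gamma$. Hence $|B|\rho_B=O(\tau m)$.

Each large group meets at most two batches of the third kind. The total expected increase is therefore $O(\eta\tau^2d)$.

*3) Rounding:* Put $\delta=\eta\tau$. Replace every value $x$ by $\delta\lfloor x/\delta+\theta\rfloor$, using one uniform $\theta\in[0,1)$. By Lemma 1, this adds at most $d\delta^2/8$ in expectation. Some outcome $\mathbf z'$ thus satisfies

$$F(\mathbf z')\le\min F+O(\eta\tau^2d).$$

*4) Search:* Assign each batch to the run of its representative. This partitions the batches into intervals. Values of $\mathbf z'$ in different intervals are at least $2\tau-2\delta\ge\tau$ apart. An interval assigned to a large group is constant.

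A batch assigned to a thin run takes a grid value within $82\tau$ of $\bar a_B$. It therefore has $O(1/\eta)$ candidates.

If two such batches interact, their representatives lie in the same thin run and are less than $2\tau$ apart. The representatives are then fewer than $b$ indices apart, and their $a$-values differ by at most $162\tau$. No full batch lies strictly between them, and each cell of width $\eta\tau$ has at most one smaller batch. The two batches are thus at most $b'=O(\min\{b,1/\eta\})$ positions apart.

Run steps 2–4 and 6 of Algorithm 1 on the batches, with these candidates and with $b'$ in place of $b$. Sum all terms over the members of the batches, including pairs within a batch. As in Theorem 1, each path length bounds the objective of its vector from above, and some path has length at most $F(\mathbf z')$.

The time is $O(d^2)+d(1/\eta)^{O(b')}$. Taking $\eta$ to be a small constant multiple of $\epsilon$ completes the proof. ∎

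### G. Proof of Theorem 4

Maximum cut is NP-hard on cubic graphs [17]. Let such a graph have vertices $1,\dots,d$ and edge set $E$.

Put $M=13d^2$ and $p_i=M(2di^2+i)$. The differences $p_j-p_i$ for $i<j$ are distinct multiples of $M$. Indeed, $(p_j-p_i)/M$ determines $j-i$ modulo $2d$, and then determines $i+j$. Define

$$G(x)=|E|\min\{x,\tau\}+\sum_{ij\in E,\ i<j}\min\{x,p_j-p_i\},\qquad\tau=2p_d.$$

Here $\lambda=2|E|=3d$ and $K(\tau/2)\ge\lambda\tau/4$, so $G$ is admissible.

Let $\sigma_{ij}$ be the average of the left and right slopes of $G$ at $p_j-p_i$. Set

$$a_i=p_i+\sum_{j<i}\sigma_{ji}-\sum_{j>i}\sigma_{ij}.$$

Then $|a_i-p_i|\le3d^2$, so $\mathbf a\ge\mathbf 0$. As $G$ is $\lambda$-Lipschitz, every minimizer has $|z_i-a_i|\le3d^2$. It therefore lies in the box where $\mathbf y=\mathbf z-\mathbf p$ satisfies $\|\mathbf y\|_\infty\le6d^2$.

In this box, each pairwise distance changes by less than $M$. An edge can reach only its own breakpoint, and a nonedge can reach none. The choice of $\mathbf a$ cancels the linear terms, leaving

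$$F=F(\mathbf p)+\frac12\|\mathbf y\|^2-\frac12\sum_{ij\in E}|y_i-y_j|.$$

Write $-|x|=\min\{x,-x\}$. A choice of signs is an orientation of the graph. Let $\Delta_i\in\{\pm1,\pm3\}$ be the outdegree minus the indegree. For this orientation, the optimum is $y_i=\Delta_i/2$, which lies in the box. Hence

$$\min F=F(\mathbf p)-\max_{\text{orientations}}\frac18\sum_i\Delta_i^2=F(\mathbf p)-\frac d8-s,$$

where $s$ is the largest possible total number of sources and sinks.

The sources and sinks form two disjoint independent sets. Conversely, any two such sets can be made sources and sinks. So $d-s$ is the least number of vertex deletions that make the graph bipartite.

In a cubic graph, this equals the least number of edge deletions. In one direction, delete an endpoint of each deleted edge. In the other, restore the deleted vertices one at a time, each on a side where it has at most one neighbor.

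The maximum cut is therefore $|E|-d+s$. A solution of (4) with error at most $1/2$ determines the integer $s$. ∎
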